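\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[british]{babel}

\newcommand{\bL}{\mathcal{L}}
\newcommand{\dL}{\mathscr{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title[On the failure of barrier policies]{On the failure of barrier policies for reflected Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study discounted singular control of a reflected Brownian motion with drift and a concave increasing marginal yield. For the yield $(1-1/x)^+$, Jonsson found numerically a set of parameters for which the action region consists of two intervals. We determine all parameters for which this happens, for this yield and for every yield that comes from a completely monotone extraction cost. An explicit criterion decides whether there are any. If so, they fill a lens between two analytic curves, and a barrier policy is optimal everywhere else. Concavity alone allows much more: when the drift is positive, a suitable smooth concave yield produces any finite number of intervals, or infinitely many. Still, for every bounded continuous non-decreasing yield that vanishes near the origin and is concave on its support, the barrier that is best from the origin earns more than $81.25\,\%$ of the optimum from every initial state. We find the sharp constant in this bound.
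\end{abstract}
\maketitle

\section{Introduction}
This paper asks when a single threshold suffices for the optimal control of
\begin{equation}\label{eq:X}
X_t=x+\mu t+\sigma W_t-\xi_t+\dL_t,\qquad t\ge0.
\end{equation}
Here $W$ is a standard Brownian motion, the non-decreasing process $\xi$ is the control, and $\dL$ reflects $X$ at $0$. One may think of $X$ as the content of a reservoir. Water drawn at level $x$ yields $\eta(x)$ per unit, and the aim is to maximize the expected total yield, discounted at rate $r>0$.

The natural guess is a barrier policy, which draws off everything above a fixed level. For $\eta(x)=(1-1/x)^+$, Liu et al.\ \cite{LLS} conjectured that this guess can be wrong. Jonsson \cite[Theorem 1]{Jon} gave a triple $(\mu,\sigma,r)$ for which the action region is $[b,\theta]\cup[\lambda,\infty)$ and the value function is not $C^2$ at $\theta$. The triple was found by random search. The free boundary equations were solved numerically, and the variational inequalities were read from graphs; see \cite[Remark 3]{Jon}. This leaves three questions. For which parameters do barrier policies fail? Can more than two intervals be needed? How much can be lost by using a barrier anyway?

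Our main result answers the first question, without numerical input, whenever the extraction cost $1-\eta$ is completely monotone on the support of $\eta$. The answer depends only on
\[
m=2\mu/\sigma^2,\qquad \rho=2r/\sigma^2 .
\]
For Jonsson's yield, barrier policies fail precisely in a lens in the $(m,\rho)$-plane, with one tip at $(1/e,0)$ and the other near $(0.523,\,0.00646)$. Throughout the lens the solution has the form that he describes. A third curve divides the lens, and on one side of it even the best barrier depends on the initial state.

We answer the other two questions for general concave yields. If $\mu>0$, any finite number of intervals can occur, and so can infinitely many. On the other hand, the optimal value is at most $1.2307\ldots$ times the value of the barrier that is best from the origin, and this factor cannot be lowered.

Section \ref{s:problem} states the results and compares them with earlier work. Section \ref{s:ver} contains the verification lemmas. Theorem \ref{t:main} is proved in Sections \ref{s:barrier} and \ref{s:complete}, and Theorems \ref{t:many} and \ref{t:loss} in Section \ref{s:concave}. Section \ref{s:final} discusses their meaning and scope.

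\section{Problem formulation and statement of results}\label{s:problem}
\subsection{Problem formulation}
Fix $\mu\in\mathbb R$ and $\sigma,r>0$, and let $W$ be a Brownian motion for a filtration satisfying the usual conditions. A \emph{policy} is an adapted, right-continuous, non-decreasing process $\xi$ with $\xi_{0-}=0$. In \eqref{eq:X}, $X_{0-}=x\ge0$, and $\dL$ is the least non-decreasing process with $\dL_{0-}=0$ that keeps $X\ge0$. Thus $X_t=(X_{t-}-\Delta\xi_t)^+$, and $\dL$ grows only when $X=0$. As in \cite{Jon}, we put
\[
V_\xi(x)=\mathbb E_x\Bigl[\int_0^\infty e^{-rt}\eta(X_t)\,d\xi^c_t+\sum_{t\ge0}e^{-rt}\int_{X_t}^{X_{t-}}\eta(y)\,dy\Bigr],\qquad V=\sup_\xi V_\xi,
\]
where $\xi^c$ is the continuous part of $\xi$. A policy is \emph{optimal} if $V_\xi(x)=V(x)$ for all $x\ge0$. The following assumption is always in force.

\begin{assumption}\label{a:concave}
The function $\eta\colon[0,\infty)\to[0,\infty)$ is bounded, continuous and non-decreasing. For some $a>0$, it vanishes on $[0,a]$ and is positive and concave on $(a,\infty)$.
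\end{assumption}

Multiplying $\eta$ by a constant multiplies all values by that constant, so one may always normalize to $\eta(\infty)=1$. Our main result concerns the following subclass.

\begin{assumption}\label{a:cm}
On $[a,\infty)$ we have $\eta=1-c$, where
\[
c(x)=\int e^{-s(x-a)}\,\nu(ds)
\]
for a probability measure $\nu$ on $(0,\infty)$.
\end{assumption}

By Bernstein's theorem, this says that the cost $c$ is completely monotone and tends to $0$. The yield $(1-1/x)^+$ corresponds to $a=1$ and $\nu(ds)=e^{-s}ds$.

Consider a sequence $\infty=\theta_0>\lambda_0>\theta_1>\lambda_1>\cdots$ which is infinite or ends with some $\lambda_n$, and suppose that $b=\inf_i\lambda_i>0$. We call
\begin{equation}\label{eq:A}
\cA=\{b\}\cup[\lambda_0,\infty)\cup\bigcup_{i\ge1}[\lambda_i,\theta_i]
\end{equation}
a \emph{band set}. Its \emph{band policy} follows three rules. From $(\lambda_i,\theta_i]$ the state is moved at once to $\lambda_i$. In $(\theta_{i+1},\lambda_i]$ it is reflected downwards at $\lambda_i$ until it hits $\theta_{i+1}$. In $[0,b]$ it is reflected downwards at $b$ for ever. If infinitely many jumps occur in finite time, the state tends to $b$, and the last rule takes over. For $\cA=[b,\infty)$ we get the \emph{barrier policy} $\xi^{(b)}$, whose value we denote by $V_b$.

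Write $\bL v=v''+mv'-\rho v$. We say that \emph{the action region is $\cA$} if the band policy of $\cA$ is optimal, $V'>\eta$ on $(0,\infty)\setminus\cA$, and $\bL V<0$ in the interior of $\cA$. The strict inequalities exclude superfluous bands. In particular, if such an $\cA$ is not a half-line, then no barrier policy is optimal, because $\bL V_y=0$ below $y$ and $V_y'=\eta$ above $y$ (see \eqref{eq:Vb}).

Finally, put $\delta=\sqrt{m^2/4+\rho}$, $p=\delta-m/2$, $q=\delta+m/2$, and
\[
\psi(x)=\frac{e^{px}-e^{-qx}}{p+q},\qquad \phi=\frac{\psi'+m\psi}{\rho},\qquad g=\frac{\eta}{\psi}.
\]
Then $p,q>0$, $\bL\psi=\bL\phi=0$, $\phi'=\psi$, $\psi(0)=0$ and $\psi'(0)=1$. The function $g$ vanishes at $a$ and at infinity, so it attains its maximum. Its maximizers are the best thresholds for the initial state $0$.

\subsection{Prior results}
Zeitouni \cite{Zei} formulated the problem and proved that a barrier policy is optimal for part of the parameter space. Ferrari \cite{Fer} proved this for general reflected diffusions under a condition which here requires $\bL\eta$ to change sign at most once. According to \cite[Remark 2]{Jon}, the manuscript \cite{LLS} shows that the smooth fit equation $g'=0$ has at most three roots when $\eta=(1-1/x)^+$. The same remark reports that no concave yield with more roots had been found.

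Two papers on related models are close to ours. Junca, Moreno-Franco and P\'erez \cite{JMP} treat Brownian motion \emph{absorbed} at $0$. They give an algorithm that constructs an optimal multibarrier policy from given parameters and a given smooth yield. Saarinen \cite{Saa} treats general diffusions with constant marginal yield and no reflection, and characterizes the optimality of a barrier by two inequalities. Our criterion \eqref{eq:crit} is the analogue of those inequalities, and our construction of $\theta$ and $\lambda$ is a version of one step of the algorithm in \cite{JMP}. We claim no novelty for these two tools. Our contribution is to find the parameters and yields for which each case occurs, and to bound the loss.

Optimizing over barriers by means of $g$ goes back at least to Alvarez \cite{Alv}. Complete monotonicity, imposed on a L\'evy density, was used by Loeffen \cite{Loe} to obtain optimal dividend barriers.

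\subsection{The main results}
Under Assumption \ref{a:cm}, let
\[
\ell(x)=-\frac{\log c(x)}{x},\qquad m_*=\sup_{x>a}\ell(x),\qquad s_0=\lim_{x\to\infty}\ell(x)=\inf\operatorname{supp}\nu .
\]
Clearly $m_*>0$ and $m_*\ge s_0$.

\begin{theorem}\label{t:main}
Let $\eta$ satisfy Assumption \ref{a:cm}. If $m_*=s_0$, then for every $(m,\rho)$ a barrier policy is optimal.

If $m_*>s_0$, there are finite constants $\rho_c>0$ and $m_c>m_*$, and real-analytic functions $m_-<m_0<m_+$ on $(0,\rho_c)$, with the following properties. Both $m_-$ and $m_+$ increase strictly, from the limit $m_*$ at $0$ to the limit $m_c$ at $\rho_c$. Let
\[
\cB=\{(m,\rho)\colon 0<\rho<\rho_c,\ m_-(\rho)<m<m_+(\rho)\}.
\]
\begin{itemize}
\item[(i)] Outside $\cB$, a barrier policy is optimal and $V$ is of class $C^2$.
\item[(ii)] In $\cB$, the action region is $[b,\theta]\cup[\lambda,\infty)$, where $b$ is the unique maximizer of $g$ and $b<\theta<\lambda$. No barrier policy is optimal.
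\item[(iii)] In $\cB$, $V$ is $C^1$ everywhere and $C^2$ off $\theta$, and $V''(\theta+)>V''(\theta-)$.
\item[(iv)] In $\cB$, $\xi^{(b)}$ is a best barrier policy from every initial state if $m\le m_0(\rho)$. If $m>m_0(\rho)$, no barrier policy has this property.
\end{itemize}
\end{theorem}

The three curves are the zero sets of the functions in \eqref{eq:F} below.

\begin{corollary}\label{c:dam}
Let $\eta(x)=(1-1/x)^+$ and fix $\mu$ and $\sigma$. The discount rates for which no barrier policy is optimal form a non-empty open interval if
\[
1/e<2\mu/\sigma^2<m_c,
\]
and there are none otherwise. The point $(m_c,\rho_c)$ is given by the unique solution with $x>1$ of
\begin{equation}\label{eq:cusp}
m=\frac{2(3x-2)}{x(2x-1)},\qquad \rho=\frac{2}{x^2(2x-1)},\qquad \delta\coth(\delta x)-\frac m2=\frac1{x(x-1)}.
\end{equation}
\end{corollary}

Numerically, $x\approx5.54$, $m_c\approx0.523$ and $\rho_c\approx0.00646$. These decimals are not used in any proof.

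The next two theorems drop Assumption \ref{a:cm}. For $\mu>0$, let $\bar x=\delta^{-1}\log(q/p)>0$ be the zero of $\psi''$. Note that $\bar x\to\infty$ as $r\downarrow0$.

\begin{theorem}\label{t:many}
If $\mu\le0$, a barrier policy is optimal for every $\eta$ satisfying Assumption \ref{a:concave}. If $\mu>0$, every band set \eqref{eq:A} with $\lambda_0<\bar x$, with finitely or infinitely many bands, is the action region for some $\eta$ satisfying Assumption \ref{a:concave}. One can take $\eta$ of class $C^\infty$ with $\eta'>0>\eta''$ on $[a,\infty)$, and such that $V''(\theta_i+)>V''(\theta_i-)$ for all $i\ge1$.
\end{theorem}

For the last result, let $y_0=1-\sqrt{1-2/e}$ and
\begin{equation}\label{eq:kappa}
\kappa=\max_{0\le y\le1}\frac{e^y}{1+ey^2/2}=\frac{e^{y_0-1}}{y_0}=1.2307\ldots
\end{equation}
The maximum is attained at $y_0$, and $1/\kappa=0.8125\ldots$

\begin{theorem}\label{t:loss}
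Let $\eta$ satisfy Assumption \ref{a:concave}, and let $b$ maximize $g$. Then
\[
V(x)\le\kappa V_b(x)\qquad\text{for all }x\ge0.
\]
No smaller constant works for all such $\eta$ and all $\mu,\sigma,r$.
\end{theorem}

\section{Band policies and the verification theorem}\label{s:ver}
Both lemmas in this section are standard. We include proofs because we need infinitely many bands in the first and functions with corners in the second.

\begin{lemma}\label{l:value}
Let $\cA$ be a band set. Suppose that $v\in C^1[0,\infty)$ satisfies $v'(0)=0$, $v'=\eta$ on $\cA$, and $\bL v=0$ off $\cA$. Then $v$ is the value of the band policy of $\cA$.
\end{lemma}

\begin{proof}
Let $Y_t$ be the sum of $e^{-rt}v(X_t)$ and the discounted yield over $[0,t]$. Every jump crosses an interval on which $v'=\eta$, so it leaves $Y$ unchanged. Between jumps, $X$ stays in an interval $[\theta_{i+1},\lambda_i]$ or $[0,b]$. There $v$ is a smooth solution of $\bL v=0$, with $v'=\eta$ at the upper end. Since $v'(0)=0$, It\^o's formula gives
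\[
Y_t=v(x)+\sigma\int_0^te^{-ru}v'(X_u)\,dW_u .
\]
By continuity, this identity persists at and beyond an accumulation time of the jumps. As $X$ is bounded, we may take expectations and let $t\to\infty$.
\end{proof}

\begin{lemma}\label{l:ver}
Let $v\ge0$ be locally Lipschitz on $[0,\infty)$, and $C^1$ near $0$ with $v'(0)=0$. If $v'\ge\eta$ a.e., and $\bL v\le0$ on $(0,\infty)$ in the sense of distributions, then $v\ge V$.
\end{lemma}

\begin{proof}
Let $v_\varepsilon(x)=\int v(x+y)j_\varepsilon(y)\,dy$, where $j_\varepsilon$ is a smooth probability density with compact support in $(0,\varepsilon)$. On $[0,\infty)$ this function is smooth and non-negative, and $\bL v_\varepsilon\le0$. Also $v_\varepsilon'\ge\eta$, because $\eta$ is non-decreasing.

Given a policy and $n>x$, put $\tau_n=n\wedge\inf\{t\colon X_t+\dL^c_t\ge n\}$. Since $X$ has no upward jumps, $X+\dL^c\le n$ on $[0,\tau_n]$. It\^o's formula for $e^{-rt}v_\varepsilon(X_t)$ shows that the expected discounted yield over $[0,\tau_n]$ is at most $v_\varepsilon(x)+nv_\varepsilon'(0)$. Let $\varepsilon\to0$ and then $n\to\infty$.
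\end{proof}

Lemma \ref{l:value} gives in particular
\begin{equation}\label{eq:Vb}
V_b(x)=g(b)\phi(x\wedge b)+\int_b^{x\vee b}\eta(y)\,dy .
\end{equation}
If $b$ maximizes $g$, then $V_b'\ge\eta$. Hence, by Lemma \ref{l:ver},
\begin{equation}\label{eq:crit}
\xi^{(b)}\text{ is optimal if $b$ maximizes $g$ and }\bL V_b\le0\text{ a.e.\ on }(b,\infty).
\end{equation}

\section{Comparing the barrier policies}\label{s:barrier}
In this section and the next, Assumption \ref{a:cm} holds, and a prime denotes $\partial/\partial x$. On $(a,\infty)$ define
\begin{gather*}
Q=\frac{\psi'}{\psi}=\delta\coth(\delta x)-\frac m2,\qquad S=\frac\eta{\eta'},\qquad k=-\frac{\eta''}{\eta'}+\rho S,\\
N(x)=\int_0^x\eta(y)\,dy,\qquad H=\eta'+m\eta-\rho N,\qquad J=\eta\,(m+Q)-\rho N .
\end{gather*}
These functions are analytic in $(x,m,\rho)$, and $k$ does not depend on $m$. Moreover $S(a+)=0$ and $S(\infty)=k(\infty)=\infty$. Since $J=\rho(g\phi-N)$, we have
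\begin{equation}\label{eq:id}
\frac{g'}g=\frac1S-Q,\quad J'=\rho\phi g',\quad H-J=\psi g',\quad H'=\bL\eta=\eta'(m-k),
\end{equation}
and
\begin{equation}\label{eq:LVb}
V_b=N+J(b)/\rho,\qquad \bL V_b=H-J(b)\qquad\text{on }(b,\infty).
\end{equation}

We also need the dependence of $Q$ on the parameters. Let $\chi(t)=t\coth t$ for $t>0$. Then $\chi'=\coth t-t/\sinh^2t$ and $\chi''=2(\chi-1)/\sinh^2t>0$. The inequalities $\tanh t<t<\sinh t\cosh t$ give $0<\chi'(t)<\tanh t$. As $|m|<2\delta$,
\begin{equation}\label{eq:Q}
Q_m=-\frac12+\frac{m\chi'(\delta x)}{4\delta}\in(-1,0),\qquad Q_\rho=\frac{\chi'(\delta x)}{2\delta}>0,
\end{equation}
where the subscripts denote partial derivatives.

\subsection{The roots of the smooth fit equation}
The first lemma rests on the classical rule of signs for Laplace transforms \cite[Part V]{PS}. We prove the case that we need.

\begin{lemma}\label{l:k}
For each $\rho>0$, either $k'>0$ on $(a,\infty)$, or there is $z>a$ such that $k'<0$ on $(a,z)$ and $k'>0$ on $(z,\infty)$.
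\end{lemma}

\begin{proof}
For any $m$ we have $\bL\eta=-\rho-\int(s-q)(s+p)e^{-s(x-a)}\nu(ds)$. Therefore
\[
\bigl(e^{qx}(\bL\eta)'\bigr)'=-e^{qx}\int s(s-q)^2(s+p)e^{-s(x-a)}\,\nu(ds).
\]
This is negative unless $\nu$ is the point mass at $q$, in which case $\bL\eta=-\rho$. By Rolle's theorem, $\bL\eta$ has at most two zeros, counted with multiplicity. By \eqref{eq:id}, the same holds for $k-m$.

Suppose that $k'(z)=0$, and take $m=k(z)$. Then $z$ is the only zero of $k-m$, and its order is exactly two. Since $k(\infty)=\infty$, it is the strict global minimizer of $k$. So $k$ has at most one critical point, and the lemma follows.
\end{proof}

For fixed $x$ and $\rho$, the function $Q$ decreases from $\infty$ to $0$ as $m$ runs through $\mathbb R$. Hence there is a unique $m=M(x,\rho)$ for which $Q=1/S$. The function $M$ is analytic by \eqref{eq:Q}, and
\begin{equation}\label{eq:sign}
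g'(x)\text{ has the sign of }m-M(x,\rho).
\end{equation}
For every $m$ we have $g'>0$ near $a$ and $g'<0$ near infinity, the latter because $Q>p$. Thus $M(a+,\rho)=-\infty$ and $M(\infty,\rho)=\infty$.

Since $Q'=\rho-mQ-Q^2$, we have
\begin{equation}\label{eq:g2}
(\log g)''=\bL\eta/\eta=(m-k)/S\qquad\text{wherever }g'=0.
\end{equation}
Implicit differentiation now gives, with $m=M(x,\rho)$ on the right,
\begin{equation}\label{eq:M}
M'=\frac{k-M}{S\,|Q_m|},\qquad
\partial_\rho M=\Bigl(\frac{\delta}{\chi'(\delta x)}-\frac m2\Bigr)^{-1}<\frac1Q=S=\partial_\rho k .
\end{equation}
The inequality uses $\chi'<\tanh$. It says that \emph{$M-k$ decreases strictly in $\rho$}. Let
\[
U_\rho=\{x>a\colon M>k\}=\{x>a\colon M'<0\}.
\]

\begin{lemma}\label{l:M}
\emph{(a)} If $U_\rho$ is empty, then $M'>0$ except at one point at most. Otherwise $U_\rho=(u_1,u_2)$ with $a<u_1<u_2<\infty$, and $M'>0$ off $[u_1,u_2]$.

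\emph{(b)} The set $U_\rho$ shrinks as $\rho$ increases. There is $\rho_c\in[0,\infty)$ such that $U_\rho\ne\emptyset$ if and only if $\rho<\rho_c$.

\emph{(c)} If $\rho_c>0$, the equations $M=k$, $k'=0$ have exactly one solution $(x,\rho)$, and it has the form $(x_c,\rho_c)$. Moreover $u_1,u_2\to x_c$ as $\rho\uparrow\rho_c$.
\end{lemma}

\begin{proof}
(a) Choose $E>0$ with $E'/E=1/(S|Q_m|)$, evaluated at $m=M$. By \eqref{eq:M}, the function $E\,(k-M)$ has the sign of $M'$, and its derivative is $Ek'$. By Lemma \ref{l:k}, it is strictly increasing, or strictly decreasing and then strictly increasing. The limits of $M$ show that it is positive at points arbitrarily close to $a$ and at arbitrarily large points. This proves (a).

(b) Since $M-k$ is continuous and decreasing in $\rho$, we only have to show that $\rho_c<\infty$. Let $y\in U_\rho$ and take $m=M(y,\rho)$. Then $(\log g)''(y)>0$ by \eqref{eq:g2}. On the other hand, there are $\varepsilon,s>0$, depending only on $\eta$, such that $c''(x)\ge\varepsilon e^{-sx}$. Hence
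\[
(\log g)''=(\log\eta)''+\frac{\delta^2}{\sinh^2(\delta x)}\le-\varepsilon e^{-sx}+\frac{\delta^2}{\sinh^2(\delta x)} .
\]
As $a>0$, the right side is negative for all $x>a$ once $\delta$ is large. This bounds $\delta$, and hence $\rho\le\delta^2$.

(c) For $\rho<\rho_c$, the sets $\{M\ge k\}=[u_1,u_2]$ are nested and compact. Their intersection is the set $\{M\ge k\}$ at $\rho=\rho_c$. This set is therefore non-empty, and by (a) it is a single point $x_c$. There $M-k$ attains its maximum $0$, so $k'=M'=0$.

Conversely, suppose that $M=k$ and $k'=0$ at $(x,\rho)$. Then $E\,(k-M)$ attains its minimum $0$ at $x$, so $U_\rho$ is empty. But $x\in U_{\rho'}$ for all $\rho'<\rho$. Thus $\rho=\rho_c$ and $x=x_c$.
\end{proof}

For $\rho<\rho_c$, let $\underline m=k(u_2)$ and $\overline m=k(u_1)$ be the values of $M$ at its local minimum and maximum. Put
\[
\Omega=\{(m,\rho)\colon 0<\rho<\rho_c,\ \underline m<m<\overline m\}.
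\]
Outside $\Omega$, \eqref{eq:sign} shows that $g$ first increases and then decreases. In $\Omega$, the function $g'$ has three simple zeros
\[
b_1<u_1<b_2<u_2<b_3,
\]
and $g$ has local maxima at $b_1$ and $b_3$. Simple zeros persist under perturbation, so $\Omega$ is open.

In $\Omega$ we also have $k(u_1)>m$, $k(b_2)<M(b_2)=m$ and $k(b_3)>M(b_3)=m$. By Lemma \ref{l:k}, $k-m$ has exactly two zeros $z_1,z_2$, both simple, and
\begin{equation}\label{eq:H}
b_1<z_1<b_2<z_2<b_3,\qquad H'>0\text{ on }(z_1,z_2),\qquad H'<0\text{ off }[z_1,z_2].
\end{equation}
These five points depend analytically on $(m,\rho)\in\Omega$.

\subsection{The three curves}
On $\Omega$ define
\begin{equation}\label{eq:F}
F_-=H(z_2)-J(b_1),\qquad F_0=J(b_3)-J(b_1),\qquad F_+=\log\frac{g(b_3)}{g(b_1)} .
\end{equation}
By \eqref{eq:LVb}, $F_-$ tests the inequality $\bL V_{b_1}\le0$. The functions $F_0$ and $F_+$ compare the thresholds $b_1$ and $b_3$ from high and from low initial states.

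\begin{lemma}\label{l:curves}
For $\rho<\rho_c$, the functions $F_-,F_0,F_+$ increase strictly in $m$ and have zeros $m_-(\rho)<m_0(\rho)<m_+(\rho)$ in $(\underline m,\overline m)$. These zeros are analytic in $\rho$, and $m_-$ and $m_+$ have positive derivatives.
\end{lemma}

\begin{proof}
We have $H'(z_2)=0$ and $J'(b_i)=g'(b_i)=0$. So the points $z_2,b_1,b_3$ may be held fixed when we differentiate \eqref{eq:F}. Using \eqref{eq:Q} and $F_+=\int_{b_1}^{b_3}(1/S-Q)\,dx$, we get
\begin{align*}
\partial_mF_-&=\eta(z_2)-\eta(b_1)\bigl(1+Q_m(b_1)\bigr)>0,&
\partial_mF_+&=-\int_{b_1}^{b_3}Q_m\,dx>0,\\
\partial_\rho F_-&=N(b_1)-N(z_2)-\eta(b_1)Q_\rho(b_1)<0,&
\partial_\rho F_+&=-\int_{b_1}^{b_3}Q_\rho\,dx<0 .
\end{align*}
In $\Omega$ we have $m>k(u_2)>0$. Since $\chi''>0$, the positive function $1+Q_m$ increases in $x$. Hence $\partial_mF_0=\bigl[\eta\,(1+Q_m)\bigr]_{b_1}^{b_3}>0$.

Next, $H(z_2)>H(b_3)=J(b_3)$ by \eqref{eq:H} and \eqref{eq:id}. Also $\phi$ is increasing, and $g'$ changes from negative to positive at $b_2$. Therefore
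\begin{equation}\label{eq:order}
F_->F_0=\rho\int_{b_1}^{b_3}\phi g'\,dx>\rho\,\phi(b_2)\bigl(g(b_3)-g(b_1)\bigr).
\end{equation}

As $m\downarrow\underline m$, the points $b_2,z_2,b_3$ tend to $u_2$, and $b_1$ tends to some $y\in(a,u_1)$. At $m=\underline m$ we have $g'<0$ on $(y,u_2)$ and $g'(u_2)=0$. So $F_-\to J(u_2)-J(y)<0$. As $m\uparrow\overline m$, the points $b_1$ and $b_3$ tend to the ends of an interval on which $g'>0$ at $m=\overline m$. So $F_+$ has a positive limit.

By \eqref{eq:order}, all three functions therefore change sign, and their zeros lie in the stated order. The implicit function theorem gives the remaining claims.
\end{proof}

\begin{lemma}\label{l:tip}
We have $\rho_c>0$ if and only if $m_*>s_0$. In that case $m_\pm(\rho)\to m_*$ as $\rho\downarrow0$.
\end{lemma}

\begin{proof}
The ratio $-\eta''(x)/\eta'(x)$ is the mean of the probability measure proportional to $se^{-s(x-a)}\nu(ds)$. So it is at least $s_0$, and it tends to $s_0$ as $x\to\infty$. For fixed $m>0$ and $\rho\downarrow0$, we have
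\[
\frac{g}{p+q}\to g_0:=\frac{1-c(x)}{1-e^{-mx}},\qquad J\to mg_0,
\]
locally uniformly on $[a,\infty)$. Note that $g_0(\infty)=1$ and that $g_0-1$ has the sign of $\ell-m$.

Suppose first that $s_0<m<m_*$. Then there are $y_1<y_2<y_3$ with $g_0(y_1)>1>g_0(y_2)$ and $g_0(y_3)>g_0(y_2)$. For small $\rho$, the function $g$ thus has a local minimum in $(y_1,y_3)$. Hence $\rho_c>0$, $(m,\rho)\in\Omega$ and $y_1<b_2$. Since $b_1$ maximizes $J$ on $(a,b_2]$,
\[
J(b_1)\ge J(y_1)\to mg_0(y_1)>m .
\]
For every sufficiently large $y$, we have $k(y)<m$ when $\rho$ is small. So $z_2\to\infty$, and $H(z_2)\le\eta'(z_2)+m\to m$. It follows that $F_-<0$ for small $\rho$. This proves that $m_-(0+)\ge m_*$.

Now suppose that $\rho_c>0$, and let $m>0$ satisfy $m<m_+(\rho)$ for all $\rho<\rho_c$. Then $g$ attains its maximum in $[a,u_1]$. This follows from \eqref{eq:sign} if $m\le\underline m$, and from $F_+<0$ otherwise. By Lemma \ref{l:M}(b), $u_1$ stays bounded as $\rho\downarrow0$. Hence $g_0$ attains its supremum at some point $y$. There $g_0(y)\ge1$, that is, $\ell(y)\ge m$. This proves that $m_+(0+)\le m_*$.

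It remains to deduce $m_*>s_0$ from $\rho_c>0$. This is clear if $s_0=0$. Otherwise we may take $m=s_0$ in the last paragraph, since $m_+>k(u_2)>s_0$. We obtain $e^{s_0y}c(y)\le1<e^{s_0a}c(a)$. So $\nu$ is not the point mass at $s_0$, and $e^{s_0x}c(x)$ is strictly decreasing. Thus $\ell>s_0$ on $(y,\infty)$.
\end{proof}

\section{Completing the proof of Theorem \ref{t:main}}\label{s:complete}
If $m_*>s_0$, put $m_c=k(x_c,\rho_c)$. By Lemma \ref{l:M}(c), both $\underline m$ and $\overline m$ tend to $m_c$ as $\rho\uparrow\rho_c$. Together with Lemmas \ref{l:curves} and \ref{l:tip}, this proves the assertions about the curves. If $m_*=s_0$, then $\Omega$ is empty, and the first case below always applies.

\begin{proof}[Proof of \emph{(i)}]
Suppose that $(m,\rho)\notin\Omega$, or that $(m,\rho)\in\Omega$ and $m\ge m_+$. Then $g$ has a maximizer $b$ with $g'\le0$ on $[b,\infty)$; in the second case $b=b_3$. By \eqref{eq:id}, $H\le J\le J(b)$ on $[b,\infty)$.

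Suppose instead that $(m,\rho)\in\Omega$ and $m\le m_-$. Then $F_+<0$, so $b=b_1$ maximizes $g$. By \eqref{eq:H}, the maximum of $H$ on $[b,\infty)$ is attained at $b$ or at $z_2$. Since $H(b)=J(b)$ and $F_-\le0$, we again have $H\le J(b)$ on $[b,\infty)$.

In all cases $\xi^{(b)}$ is optimal by \eqref{eq:LVb} and \eqref{eq:crit}. Its value is $C^2$ because $g'(b)=0$.
\end{proof}

\begin{proof}[Proof of \emph{(ii)} and \emph{(iii)}]
In $\cB$ we have $F_+<0<F_-$. So $b=b_1$ is the unique maximizer of $g$. On $[b,\infty)$ let $h=-\bL V_b=H(b)-H$. Then $h(z_2)=-F_-<0$. By \eqref{eq:H}, there is $\hat\theta\in(z_1,z_2)$ such that $h>0$ on $(b,\hat\theta)$ and $h<0$ on $(\hat\theta,z_2]$.

For $t\in[b,\hat\theta]$, let $w_t$ solve $\bL w_t=0$ with $w_t(t)=V_b(t)$ and $w_t'(t)=\eta(t)$. Since $\bL(w_t-V_b)=h$, variation of constants gives
\begin{equation}\label{eq:d}
d_t(x):=w_t'(x)-\eta(x)=\int_t^x\psi'(x-y)h(y)\,dy,\qquad x\ge t .
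\end{equation}
Write $w_t=A_te^{px}+B_te^{-qx}$. The coefficients are continuous in $t$, and
\[
(p+q)A_te^{pt}=qV_b(t)+\eta(t)>0 .
\]
Hence $d_t(x)\to\infty$ as $x\to\infty$, uniformly in $t$. So $D(t)=\min_{x\ge\hat\theta}d_t(x)$ is continuous. It is strictly decreasing by \eqref{eq:d}, as $\psi'>0$. We have $D(b)>0$ because $d_b=\psi\,(g(b)-g)$, and $D(\hat\theta)<0$ by \eqref{eq:d}. Let $\theta\in(b,\hat\theta)$ be the zero of $D$.

By \eqref{eq:d}, $d_\theta>0$ on $(\theta,\hat\theta]$. Thus $d_\theta\ge0$ on $(\theta,\infty)$, with a first zero $\lambda>\hat\theta$. At this zero $d_\theta'=0\le d_\theta''$, so
\[
H'(\lambda)=\bL\eta(\lambda)=-\bL d_\theta(\lambda)\le0 .
\]
Since $\lambda>z_1$, \eqref{eq:H} forces $\lambda\ge z_2$. Define
\[
v(x)=\begin{cases}V_b(x),&0\le x\le\theta,\\ w_\theta(x),&\theta\le x\le\lambda,\\ w_\theta(\lambda)+\int_\lambda^x\eta(y)\,dy,&x\ge\lambda.\end{cases}
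\]
This function is $C^1$. It is $C^2$ at $b$ and $\lambda$ because $g'(b)=d_\theta'(\lambda)=0$, while $v''(\theta+)-v''(\theta-)=h(\theta)>0$. On $(0,b)$ and $(\theta,\lambda)$ we have $\bL v=0$ and $v'>\eta$. On $[b,\theta]\cup[\lambda,\infty)$ we have $v'=\eta$. Finally, $\bL v=-h<0$ on $(b,\theta)$, and $\bL v=H-H(\lambda)<0$ on $(\lambda,\infty)$. By Lemmas \ref{l:value} and \ref{l:ver}, $v=V$ and the band policy is optimal.
\end{proof}

\begin{proof}[Proof of \emph{(iv)}]
By \eqref{eq:Vb}, $\partial_yV_y(x)=\phi(x\wedge y)g'(y)$. So from any state $x$, one of $b_1$ and $b_3$ is a best threshold. The weight $\omega(y)=\phi(x\wedge y)/\phi(y)$ is positive and non-increasing. Hence
\[
V_{b_3}(x)-V_{b_1}(x)=\int_{b_1}^{b_3}\omega\,\phi g'\,dy\le\omega(b_2)F_0/\rho,
\]
with equality if $x\ge b_3$. If $m\le m_0$, then $F_0\le0$, and $b_1$ is best from every state. If $m>m_0$, then $b_3$ beats $b_1$ from $x\ge b_3$, whereas $b_1$ is the only best threshold from $0$.
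\end{proof}

\begin{proof}[Proof of Corollary \ref{c:dam}]
Here $\ell(x)=(\log x)/x$, so $s_0=0$ and $m_*=1/e$. For $1/e<m<m_c$, the section of $\cB$ at $m$ is the interval $m_+^{-1}(m)<\rho<m_-^{-1}(m)$. For other $m$ it is empty. Further, $S=x(x-1)$ and $k=2/x+\rho x(x-1)$. So \eqref{eq:cusp} is equivalent to $M=k=m$, $k'=0$, and Lemma \ref{l:M}(c) applies.
\end{proof}

\begin{remark}
The example in \cite{Jon} has $m=0.508378$ and $\rho=0.00520074$. The roots reported there give $F_-\approx2\cdot10^{-4}$ and $F_0\approx-2\cdot10^{-5}$, which places the example between the curves $m_-$ and $m_0$.
\end{remark}

\section{General concave yields}\label{s:concave}
From now on only Assumption \ref{a:concave} is imposed. Note that $\psi''$ is strictly increasing and that $\psi''(0)=-m$.

\begin{lemma}\label{l:concave}
Let $b$ maximize $g$. If $\psi''(b)\ge0$, then $\xi^{(b)}$ is optimal. If $\psi''(b)<0$, then $V_b'$ is concave on $[0,\infty)$.
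\end{lemma}

\begin{proof}
Since $b$ is a maximizer, $V_b''(b+)=\eta'(b+)\le g(b)\psi'(b)=V_b''(b-)$. This proves the second claim. It also gives $\bL V_b(b+)\le0$.

Let $\psi''(b)\ge0$, that is, $m\psi'(b)\le\rho\psi(b)$. Then $m\eta'\le\rho\eta$ a.e.\ on $(b,\infty)$. This is obvious for $m\le0$, and for $m>0$ it follows from $m\eta'\le mg(b)\psi'(b)\le\rho\eta(b)$. Hence $\bL V_b=\eta'+(m\eta-\rho V_b)$ is a sum of two non-increasing functions on $(b,\infty)$, and \eqref{eq:crit} applies.
\end{proof}

\subsection{Prescribing the action region}
If $\mu>0$, then $\psi$ itself is increasing and concave on $[0,\bar x]$. We obtain the required yield as a small perturbation of $\psi$.

\begin{proof}[Proof of Theorem \ref{t:many}]
If $\mu\le0$, then $\psi''\ge0$ on $[0,\infty)$, and Lemma \ref{l:concave} applies.

Let $\mu>0$ and fix $T\in(\lambda_0,\bar x)$. We first work on $[0,T]$. Let $h_i(x)=\exp(-1/(x-\lambda_i))$ for $x>\lambda_i$, and $h_i(x)=0$ otherwise. For $i\ge0$ put
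\[
v_i(x)=\int_0^{x\wedge\theta_i}\psi(x-y)h_i(y)\,dy .
\]
Then $v_i$ vanishes on $[0,\lambda_i]$, its derivative is Lipschitz, and $\bL v_i=h_i\mathbf 1_{(\lambda_i,\theta_i)}$ off $\theta_i$.

Let $d_0\ge0$ be a smooth function whose zero set is the closed set $\cA$. For $i\ge1$, choose a smooth $\zeta_i\ge0$ that equals $1$ near $\theta_i$ and $0$ on $[\lambda_{i-1},\infty)$, and put
\[
d_i(x)=\zeta_i(x)\int_{\theta_i}^{x\vee\theta_i}\psi'(x-y)h_i(y)\,dy .
\]
Each $d_i$ is non-negative and vanishes on $\cA$. Each $f_i=v_i'+d_i$ is smooth: the only point in question is $\theta_i$, and near it $f_i(x)=\int_0^x\psi'(x-y)h_i(y)\,dy$.

For $\varepsilon>0$, let $\varepsilon_i=\varepsilon2^{-i}/(1+\|f_i\|_{C^{i+2}}+\|v_i\|_{W^{2,\infty}})$, with norms taken on $[0,T]$. Define
\[
v=\phi-\sum_i\varepsilon_iv_i,\qquad f=\psi-\sum_i\varepsilon_if_i=v'-\sum_i\varepsilon_id_i,\qquad \eta=f^+ .
\]
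The function $f$ is smooth, and $f'>0>f''$ on $[0,T]$ if $\varepsilon$ is small. Since $f(0)<0<\psi(b)=f(b)$, it has a unique zero $a$, which lies in $(0,b)$. On $[0,b]$ we have $v=\phi$. Thus, within $(0,T]$,
\begin{gather*}
v'=\eta\text{ on }\cA,\qquad v'>\eta\text{ and }\bL v=0\text{ off }\cA,\\
\bL v=-\varepsilon_ih_i<0\text{ on }(\lambda_i,\theta_i).
\end{gather*}
In particular, $v''$ jumps up by $\varepsilon_ih_i(\theta_i)$ at $\theta_i$ for $i\ge1$.

It remains to continue $\eta$ and $v$ beyond $T$. As before, write $\bL\eta=\eta'(m-k)$, where $k=K+\rho\eta/\eta'$ and $K=-\eta''/\eta'$. Since $\bL\eta(T)=(\bL v)'(T)=-\varepsilon_0h_0'(T)<0$, we have $k(T)>m$. Continue $K$ smoothly to $[T,\infty)$ so that
\[
|K-K(T)|\le\tfrac12\min\{K(T),\,k(T)-m\}.
\]
The equation $\eta''=-K\eta'$ then gives a smooth bounded continuation of $\eta$ with $\eta'>0>\eta''$. Since $\eta/\eta'$ increases, $k>m$ on $[T,\infty)$. Continue $v$ by $v'=\eta$. Then $(\bL v)'=\bL\eta<0$ on $[T,\infty)$, so $\bL v$ stays negative. By Lemmas \ref{l:value} and \ref{l:ver}, $v=V$ and the action region is $\cA$.
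\end{proof}

\begin{remark}
A simpler perturbation settles the point raised in \cite[Remark 2]{Jon}. Let $d\ge0$ be smooth on $[0,T]$ with exactly $n\ge1$ zeros, all in $(0,T)$. For small $\varepsilon$, the function $(\psi-\varepsilon d)^+$ extends to a yield satisfying Assumption \ref{a:concave}. Then $g$ has $n$ strict local maxima, so the smooth fit equation has at least $2n-1$ roots.
\end{remark}

\subsection{The cost of using a barrier}
Replacing $X$ by $pX$ and $\eta(x)$ by $\eta(x/p)$ multiplies all values by $p$. We may therefore assume that $p=1$. Put
\[
\Phi(x)=(1+q)\phi(x)=e^x+e^{-qx}/q .
\]
We shall build a function that satisfies the conditions of Lemma \ref{l:ver} and lies below $\kappa V_b$. It consists of solutions of $\bL w=0$, whose slopes are controlled by the next lemma.

\begin{lemma}\label{l:slope}
Let $w(y)=Ae^y+Be^{-qy}$ with $0<A\le1$ and $B>0$. Let $x,s>0$, and suppose that
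\[
w'(x)\ge sx,\qquad w(x)\ge\kappa\,(1+1/q+sx^2/2).
\]
Then $w'(y)\ge sy$ for all $y\ge x$.
\end{lemma}

\begin{proof}
Suppose not. Then $w'(y)/y$ attains its minimum $s'<s$ over $[x,\infty)$ at some $z>x$, and $zw''(z)=w'(z)$. Put $\beta(y)=qBe^{-qy}/A>0$, so that $w=A(e^y+\beta/q)$ and $w'=A(e^y-\beta)$. The condition at $z$ reads
\[
(1+qz)\beta(z)=(1-z)e^z .
\]
Hence $z<1$ and $(1+qz)\beta(z)\le1$. Let $t=x/z\in(0,1)$. From $w'(x)\ge s'x=tw'(z)$ and the convexity of the exponential,
\[
\beta(x)\le e^{tz}-te^z+t\beta(z)\le1-t+t\beta(z)\le1-qx\beta(z).
\]
Now use \eqref{eq:kappa}, then this bound, and then $e\le e^z/z$ and $x^2/(2z)\le x$:
\begin{align*}
\frac{w(x)}{\kappa A}&\le1+\frac{ex^2}2+\frac{\beta(x)}q\le1+\frac1q+\frac{ex^2}2-x\beta(z)\\
&\le1+\frac1q+\frac{e^z-\beta(z)}{z}\cdot\frac{x^2}2=1+\frac1q+\frac{s'x^2}{2A}.
\end{align*}
Since $A\le1$ and $s'<s$, this contradicts the hypothesis on $w(x)$.
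\end{proof}

\begin{proof}[Proof of Theorem \ref{t:loss}]
\emph{The bound.} By Lemma \ref{l:concave}, we may assume that $f=V_b'$ is concave. Multiply $\eta$ by a constant so that $V_b=\Phi$ on $[0,b]$. Then $\eta\le f\le\Phi'$ and $f(0)=0$. For $x>0$ and $s=f(x)/x>0$, concavity gives
\begin{equation}\label{eq:star}
V_b(x)\ge1+1/q+sx^2/2,\qquad f(y)\le sy\quad\text{for }y\ge x .
\end{equation}

Start with $t_0=0$ and $w_0=\Phi$. Given $t_j$ and $w_j$, let $t_{j+1}$ be the first point after $t_j$ at which $w_j=\kappa V_b$. Let $w_{j+1}$ solve
\[
\bL w_{j+1}=0,\qquad w_{j+1}(t_{j+1})=\kappa V_b(t_{j+1}),\qquad w_{j+1}'(t_{j+1})=f(t_{j+1}).
\]
We show by induction that these objects exist, and that $w_j=A_je^x+B_je^{-qx}$ satisfies
\begin{equation}\label{eq:ind}
0<A_j\le1,\qquad B_j>0,\qquad w_j'\ge f\text{ on }[t_j,\infty).
\end{equation}
This holds for $j=0$. Assume it for $j$. Since $\kappa>1$, we have $w_j<\kappa V_b$ just to the right of $t_j$. As $w_j$ grows exponentially and $V_b$ linearly, $t_{j+1}$ exists. At $t_{j+1}$, the function $w_{j+1}$ has the same value as $w_j$, and its slope is positive and no larger. The identities
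\[
(1+q)Ae^x=qw+w',\qquad (1+q)Be^{-qx}=w-w'
\]
give $0<A_{j+1}\le A_j$ and $B_{j+1}\ge B_j$. Lemma \ref{l:slope} and \eqref{eq:star}, with $x=t_{j+1}$, give the last part of \eqref{eq:ind}.

Suppose that $t_j\uparrow t_\infty<\infty$. Then the initial data of the $w_j$ are bounded, so the $w_j''$ are uniformly bounded on $[0,t_\infty]$. For $j\ge1$ we have $w_j'(t_j)=f(t_j)$, and by Rolle's theorem $w_j'=\kappa f$ somewhere in $(t_j,t_{j+1})$. In the limit, $f(t_\infty)=\kappa f(t_\infty)$, which is impossible. So $t_j\to\infty$.

Let $v=w_j$ on $[t_j,t_{j+1}]$. Then $v$ is continuous and positive, $v'(0)=0$, and $v'\ge f\ge\eta$. All jumps of $v'$ are downward, so $\bL v\le0$ in the sense of distributions. Lemma \ref{l:ver} gives $V\le v\le\kappa V_b$.

\smallskip
\emph{Sharpness.} Fix $s\in(0,e)$. Take $p=1$, and take $q>1$ so large that $e-3e^{-q/3}>s$. This corresponds to $m=q-1$ and $\rho=q$. The function $\Psi(y)=\Phi'(y)=e^y-e^{-qy}$ satisfies
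\[
\Psi(y)/y\ge e-3e^{-q/3}\qquad\text{for all }y>0 .
\]
For $y\ge1/3$ this follows from $e^y\ge ey$. For $y\le1/3$ it follows from $(1-e^{-qy})/y\ge3(1-e^{-q/3})$. Hence, if $b>0$ is small,
\[
\Psi(b+y)-\Psi(b)\ge e^{-qb}\Psi(y)>sy\qquad\text{for all }y>0,
\]
and $\Psi$ is concave on $[0,b]$.

Let $\eta$ vanish on $[0,b/2]$, rise linearly to $\Psi(b)$ at $b$, have slope $s$ on $[b,1]$, and be constant afterwards. Then $\eta$ satisfies Assumption \ref{a:concave}, and $\eta<\Psi$ on $(0,\infty)\setminus\{b\}$. So $b$ is the unique maximizer of $g$. As $b\downarrow0$,
\[
V_b(y_0)\to1+\frac1q+\frac{sy_0^2}2,\qquad
V(y_0)\ge V_1(y_0)=\frac{\eta(1)\Phi(y_0)}{\Psi(1)}\ge\eta(1)e^{y_0-1}\to se^{y_0-1}.
\]
Letting $q\to\infty$ and then $s\uparrow e$, we see that $V(y_0)/V_b(y_0)$ comes arbitrarily close to $e^{y_0}/(1+ey_0^2/2)=\kappa$.
\end{proof}

\section{Final remarks on the two modes of operation}\label{s:final}
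Jonsson \cite[Section 6]{Jon} reads the band policy as a switch from a high, risky threshold to a low, safe one. He suggests that switching pays when the risky plan is slightly worse than the safe plan. Under Assumption \ref{a:cm}, Theorem \ref{t:main} makes this precise. ``Worse'' means $F_+<0$, which is a comparison from an empty reservoir, and ``slightly'' means $F_->0$. Between the curves $m_0$ and $m_+$, the risky plan is the better of the two from a full reservoir, yet the optimal policy still falls back on the safe one.

The constant $m_*$ has a similar meaning. Without discounting, a barrier at $y$ earns $\mu(1-c(y))/(1-e^{-my})$ per unit time in the long run, while a very high barrier earns about $\mu$. A low barrier pays more for extraction but collects the water supplied by reflection. Some finite barrier beats the rate $\mu$ exactly when $0<m<m_*$. For $c(x)=x^{-\alpha}$ with $\alpha>0$, the lens therefore starts at $m_*=\alpha/e$. For $c(x)=e^{-(x-a)}$ we have $m_*=s_0=1$, and there is no lens.

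We close with two comments on scope. Theorem \ref{t:many} does not assert that the restriction $\lambda_0<\bar x$ is necessary. The constant in Theorem \ref{t:loss} is sharp over all yields satisfying Assumption \ref{a:concave}, for the threshold that is best from the origin. We have not determined the best constant under Assumption \ref{a:cm}, or for a threshold chosen with knowledge of the initial state.

\begin{thebibliography}{9}
\bibitem{Alv} L.~H.~R. Alvarez. Singular stochastic control in the presence of a state-dependent yield structure. \emph{Stochastic Processes and their Applications}, 86:323--343, 2000.
\bibitem{Fer} G. Ferrari. On a class of singular stochastic control problems for reflected diffusions. \emph{Journal of Mathematical Analysis and Applications}, 473:952--979, 2019.
\bibitem{Jon} A. Jonsson. On optimal control of reflected diffusions. arXiv:2311.03241, 2023.
\bibitem{JMP} M. Junca, H.~A. Moreno-Franco, and J.-L. P\'erez. An optimal multibarrier strategy for a singular stochastic control problem with a state-dependent reward. arXiv:2308.02095, 2023.
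\bibitem{LLS} J. Liu, B. Logan, E. Shepp, L.~A. Shepp, N. Zeitouni, and O. Zeitouni. Optimal pumping may be anomalous. Manuscript, 2003. Cited as reported in \cite{Jon}.
\bibitem{Loe} R.~L. Loeffen. On optimality of the barrier strategy in de Finetti's dividend problem for spectrally negative L\'evy processes. \emph{The Annals of Applied Probability}, 18:1669--1680, 2008.
\bibitem{PS} G. P\'olya and G. Szeg\H{o}. \emph{Problems and Theorems in Analysis II}. Springer, 1976.
\bibitem{Saa} H. Saarinen. Barrier strategies in discounted and ergodic singular control problems. arXiv:2612.36739, 2026.
\bibitem{Zei} N. Zeitouni. Optimal extraction from a renewable groundwater aquifer with stochastic recharge. \emph{Water Resources Research}, 40, 2004. doi:10.1029/2003WR002162.
\end{thebibliography}
\end{document}
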